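# IMITATIONS OF THE DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\alpha$ be a finite, non-null, nonatomic measure on a standard Borel space, and let $r\ge2$. Suppose a random probability measure $P$ satisfies Ferguson's definition of the Dirichlet process with parameter $\alpha$ for all measurable partitions into at most $r$ sets. Let $D(n)$ count the distinct observations in a Dirichlet sample of size $n$. We prove the following. (1) The total variation distance between samples of size $n$ from $P$ and from the Dirichlet process is at most $\Pr\{D(n)\ge r\}$, and one $P$ attains this bound to within $O(r^{-1/2}\log r)$ for all $n$. (2) The distance is zero if $n<r(r+1)/2$ and can be positive if $n=r(r+1)/2$. (3) The atoms of $P$ can be a nonrandom function of its weights. The examples in (1) and (3) have Poisson–Dirichlet weights, and their distinct observations are i.i.d. given the counts of distinct observations at any $r$ sample sizes.

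*Key words and phrases.* Dirichlet process, characterization, distinct observations, total variation.

**0. Summary.** Korwar and Hollander (1973) proved two facts about a sample from a Dirichlet process with nonatomic parameter $\alpha$ of mass $\theta$. First, the indicators of new values are independent, and their sum $D(n)$ grows like $\theta\log n$. Second, given $D(n)$, the distinct values are i.i.d. Together these facts force $P(B)$ to have its beta distribution for every $B$, which is Ferguson's (1973) definition for partitions into two sets. We ask how much of a converse there can be.

We show that the two facts do not characterize the process, even when the definition is also imposed on all partitions into $r$ sets. In one example the values of the observations can be computed from their pattern of ties (Theorem 4.1). We also find how large a sample must be before such an imitation can be detected, and the answer is governed by $D(n)$. Every imitation agrees with the Dirichlet process until the $r$th distinct value appears (Theorem 2.1). For large $r$, one imitation can be detected almost as soon as that happens (Theorem 3.1). Thus the worst-case distance rises from 0 to 1 at $\theta\log n=r$, with a normal profile of width $r^{1/2}$ (Corollary 3.4).

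**1. Preliminaries.** Throughout, $\alpha$ is a finite, non-null, $\sigma$-additive, nonatomic measure on a standard Borel space $(\mathscr X,\mathscr A)$. We put $\theta=\alpha(\mathscr X)$ and $G=\alpha/\theta$, and $r\ge2$ is an integer. The constants $C$ and those implied by $O(\cdot)$ depend only on $\theta$.

A sample from a random probability measure $P$ is a sequence $X_1,X_2,\dots$ which, given $P$, is i.i.d. with law $P$. Its distinct values in order of appearance are $Y_1,Y_2,\dots$, and $D(n)$ of them occur among $X_1,\dots,X_n$. Probability is denoted by $Q$. We write $Q_0$ and $E_0$ when $P$ is the Dirichlet process with parameter $\alpha$, and set
$$d_n(P)=\sup_A\,\bigl|Q\{(X_1,\dots,X_n)\in A\}-Q_0\{(X_1,\dots,X_n)\in A\}\bigr|.$$

THEOREM 1.1 (Ferguson). *Let $J_1>J_2>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $\theta x^{-1}e^{-x}$, and put $p_j=J_j/\sum_iJ_i$. If $V_1,V_2,\dots$ are i.i.d. with law $G$ and independent of $p=(p_j)$, then $\sum_jp_j\delta_{V_j}$ is a Dirichlet process with parameter $\alpha$.*

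The letter $p$ always denotes a sequence with this law, the Poisson–Dirichlet law of Kingman (1975). For measurable $g\ge0$ it satisfies
$$E\sum_jg(p_j)=\int_0^1g(x)\,\theta x^{-1}(1-x)^{\theta-1}\,dx.\tag{1.1}$$

THEOREM 1.2 (Sethuraman). *For each $k$, the Dirichlet process can be written as $\sum_{j\le k}x_j\delta_{V_j}+(1-\sum_{j\le k}x_j)P'$. Here $x,V_1,\dots,V_k,P'$ are independent, each $V_j$ has law $G$, $P'$ is a Dirichlet process with parameter $\alpha$, and $x$ has a continuous positive density on the open simplex $\{x_j>0,\ \sum x_j<1\}$.*

THEOREM 1.3 (Korwar and Hollander). *Under $Q_0$ the indicators $D(i)-D(i-1)$ are independent with means $\theta/(\theta+i-1)$, and $D(n)/\log n\to\theta$ a.s. The variables $Y_1,Y_2,\dots$ are i.i.d. with law $G$, and they remain so given the counts $D(n)$.*

In particular, the mean and the variance of $D(n)$ under $Q_0$ are both $\theta\log n+O(1)$.

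DEFINITION 1.4. A random probability measure $P$ is *$r$-Dirichlet* if, for each measurable partition $B_1,\dots,B_k$ of $\mathscr X$ with $k\le r$, the vector $(P(B_1),\dots,P(B_k))$ is Dirichlet with parameter $(\alpha(B_1),\dots,\alpha(B_k))$.

DEFINITION 1.5. We call $P$ an *$r$-imitation* if

(a) $P$ is $r$-Dirichlet;

(b) $P$ is discrete and its ranked weights have the law of $p$;

(c) for all $n_1,\dots,n_r$, the variables $Y_1,Y_2,\dots$ are i.i.d. with law $G$ and independent of $(D(n_1),\dots,D(n_r))$.

By (b), the pattern of ties in the whole sample has the same law as under $Q_0$. An $r$-imitation therefore satisfies Lemma 2.1, Corollaries 2.2 and 2.6, and Theorems 2.3, 2.5 and 2.7 of Korwar and Hollander (1973). Their Lemma 2.1 and Theorem 2.5 already give (a) for $r=2$, since they imply
$$EP(B)^n=E\,G(B)^{D(n)}=\prod_{i=1}^n\frac{\alpha(B)+i-1}{\theta+i-1}.$$

A *block* is a set of indices $I=\{a+1,\dots,a+m\}$ with $a\ge1$ and $m\ge2$. Its *neighbors* are $a$ and $a+m+1$.

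LEMMA 1.6. *Given $(p_j)_{j\notin I}$, the vector $(p_j)_{j\in I}$ has density proportional to $\prod_{j\in I}x_j^{-1}$ with respect to Lebesgue measure on the slice*
$$\Bigl\{p_a>x_{a+1}>\dots>x_{a+m}>p_{a+m+1},\quad \sum_{j\in I}x_j=1-\sum_{j\notin I}p_j\Bigr\}.$$

PROOF. Given $(J_j)_{j\notin I}$, the density of $(J_j)_{j\in I}$ is proportional to $\prod x_j^{-1}e^{-x_j}$ on the ordered region between the two neighbors. Condition also on $\sum_{j\in I}J_j$, which makes the exponential factor constant. We have then conditioned on $S=\sum_jJ_j$ and $(p_j)_{j\notin I}$. Dividing by $S$ gives the stated density, which does not involve $S$. □

**2. Two bounds that hold for every $r$-Dirichlet measure.** The first bound involves the number of distinct observations, and the second only the sample size.

THEOREM 2.1. *If $P$ is $r$-Dirichlet, the laws of $(X_1,\dots,X_n)$ under $Q$ and $Q_0$ coincide on $\{D(n)<r\}$. Hence $d_n(P)\le Q_0\{D(n)\ge r\}$.*

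PROOF. Take successively finer finite partitions $\mathscr C_l$ which generate $\mathscr A$ and so separate points. Let $H_l$ be the event that $X_1,\dots,X_n$ meet fewer than $r$ cells of $\mathscr C_l$. If fewer than $r$ of the cells $C_1,\dots,C_n\in\mathscr C_l$ are different, then
$$Q\{X_1\in C_1,\dots,X_n\in C_n\}=E\prod_iP(C_i)$$
involves a partition into at most $r$ sets, and so equals its value under $Q_0$. Thus $Q(A\cap H_l)=Q_0(A\cap H_l)$ whenever $A$ is determined by the $\mathscr C_k$-cells of the sample and $l\ge k$.

The events $H_l$ decrease to $\{D(n)<r\}$. Letting $l\to\infty$ and applying the monotone class theorem proves the first assertion. Both laws then give the same mass to $\{D(n)\ge r\}$, and the second assertion follows. □

THEOREM 2.2. *Put $N=r(r+1)/2$. If $P$ is $r$-Dirichlet and $n<N$, then $d_n(P)=0$. There is an $r$-Dirichlet $P$ with $d_N(P)>0$.*

PROOF. Suppose a polynomial in $t_1,\dots,t_K$ of degree less than $N$ vanishes whenever the $t_k$ take at most $r$ different values. We claim that it is zero. This is clear if $K\le r$. If $K>r$, induction on $K$ shows that it vanishes on each hyperplane $t_i=t_j$. It is then divisible by $\prod_{i<j}(t_j-t_i)$, whose degree is at least $N$, and the claim follows.

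For any measurable partition $C_1,\dots,C_K$ and any $n<N$, the claim applies to
$$E\Bigl(\sum_kt_kP(C_k)\Bigr)^n-E_0\Bigl(\sum_kt_kP(C_k)\Bigr)^n.$$
All mixed moments of order $n$ therefore agree, and $d_n(P)=0$.

For the example, take $k=r+1$ in Theorem 1.2 and let $\rho$ be the density of $x$. Choose a smooth $\psi$ with compact support in the open simplex and $\int\psi=1$. Put $h=\prod_{i<j}(\partial_j-\partial_i)\psi$. Choose disjoint sets $B_1,\dots,B_{r+1}$ of positive $G$-measure. Keep $P'$ independent, but give $(x,V_1,\dots,V_{r+1})$ the density
$$\rho(x)+c\,h(x)\prod_j1_{B_j}(v_j)$$
with respect to $dx\,G^{r+1}(dv)$. This is a probability density for small $c>0$.

Let $f$ be bounded and measurable, and put $R=\int f\,dP'$. The modification changes $E(\int f\,dP)^n$ by
$$c\,E_0\Bigl[\prod_j1_{B_j}(V_j)\int h(x)\Bigl(R+\sum_jx_j(f(V_j)-R)\Bigr)^ndx\Bigr].\tag{2.1}$$
Integrating by parts $N$ times produces the factor $\prod_{i<j}(f(V_j)-f(V_i))$. So (2.1) vanishes for all $n$ if $f$ takes at most $r$ values. By the Cramér–Wold theorem, $P$ is $r$-Dirichlet.

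For $n=N$ and $f=\sum_jj1_{B_j}$, the quantity (2.1) equals
$$c(-1)^NN!\prod_{i<j}(j-i)\prod_jG(B_j)\ne0.$$
Since $E(\int f\,dP)^N=E\prod_{i\le N}f(X_i)$, we have $d_N(P)>0$. □

The algebraic claim in this proof is a weak form of a theorem of Kleitman and Lovász on polynomials that vanish on all $r$-colorings; see Lovász (1994).

**3. An imitation that attains the first bound.** A nonatomic standard Borel probability space is isomorphic, up to null sets, to the unit interval, and our examples have mean measure $G$. So from now on we take $\mathscr X=[0,1)$, with addition modulo 1, and let $G$ be uniform.

THEOREM 3.1. *For each $r\ge2$ there is an $r$-imitation $P$ such that, for every $n$,*
$$d_n(P)\ge Q_0\{D(n)\ge r\}-Cr^{-1/2}\log r.$$

Two lemmas are needed. Call a function of $p$ *$I$-simple* if it is a finite sum of bounded measurable functions, each of which depends on some pair $p_i,p_j$, with $i\ne j$ in $I$, only through $p_i+p_j$. The pair may vary from term to term. An $I$-simple function remains so when multiplied by a bounded measurable function of $(p_j)_{j\notin I}$.

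The first lemma gives a function of the weights that looks uniform to all $I$-simple functions. Fix a block $I=\{a+1,\dots,a+m\}$ and $0<\gamma\le1$. For a sequence $x$ whose coordinates in $I$ are positive, put
$$k_j(x)=\lceil\log(1/x_j)\rceil,\qquad t_j(x)=\frac{2m}{\gamma}(j-a)e^{k_j(x)}\qquad(j\in I),$$
$$\varphi(x)=\sum_{j\in I}t_j(x)x_j\pmod 1.$$
Call $x$ *regular* if $x_j>e^{2\gamma}x_{j+1}>0$ for $a\le j\le a+m$, and if $\log x_j$ is at distance more than $2\gamma$ from the integers for each $j\in I$.

LEMMA 3.2. *There is a measurable function $q$ of $(p_a,\dots,p_{a+m+1})$, with values in $[0,1]$, such that $Eq=e^{-m\gamma}Q\{p\text{ is regular}\}$ and*
$$E[q(p)F(p)w(\varphi(p))]=E[q(p)F(p)]\int_0^1w(v)\,dv\tag{3.1}$$
*for every $I$-simple $F$ and every bounded measurable $w$.*

PROOF. Let $x$ be decreasing, and write $k=k(x)$ for the vector $(k_j(x))_{j\in I}$. For $i<j$ in $I$ we have $k_i\le k_j$, so
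$$t_j-t_i\ge(2m/\gamma)e^{k_j}\ge 2m/(\gamma x_j).$$
Let $e_j$ be the $j$th unit vector. For $u=(u_{ij})_{i<j\text{ in }I}$ in the unit cube, define
$$\xi(k,u)=\sum_{i<j}u_{ij}\,\frac{e_j-e_i}{t_j-t_i}.$$
The coordinates of $\xi$ sum to zero, and $|\xi_j|\le\gamma x_j/2$. Hence adding $\xi$ changes each $\log x_j$ by at most $\gamma$. If $x$ is regular, it follows that $x+\xi$ is decreasing, that $k(x+\xi)=k(x)$, and that
$$\varphi(x+\xi)=\varphi(x)+\sum_{i<j}u_{ij}\pmod1.\tag{3.2}$$

With $\xi=\xi(k(x),u)$, set
$$q(x)=e^{-m\gamma}\int 1\{x-\xi\text{ is regular},\ k(x-\xi)=k(x)\}\prod_{j\in I}\frac{x_j}{x_j-\xi_j}\,du.$$
Where the indicator is 1, the bound on $\xi$ applies at the point $x-\xi$, so each ratio is at most $1+\gamma/2$. Thus $0\le q\le1$.

For fixed $u$ and $k$, the map $y\mapsto y+\xi(k,u)$ is a translation. It carries the regular points of the slice in Lemma 1.6 that have $k(y)=k$ onto the points $x$ of that slice where $k(x)=k$ and the indicator is 1. The product of ratios converts the density at $x$ into the density at $y$. Summing over $k$ and integrating over $u$, we obtain for bounded measurable $H$
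$$E[q(p)H(p)]=e^{-m\gamma}E\Bigl[1\{p\text{ is regular}\}\int H\bigl(p+\xi(k(p),u)\bigr)\,du\Bigr].\tag{3.3}$$

The choice $H=1$ gives $Eq$. Next suppose that $F$ depends on $p_i,p_j$ only through their sum. Then $F(p+\xi)$ does not depend on $u_{ij}$. By (3.2), integration over $u_{ij}$ replaces $w(\varphi(p+\xi))$ by $\int w$. Comparing (3.3) for $H=F\cdot w(\varphi)$ and for $H=F$ proves (3.1) for such $F$. The general case follows by linearity. □

For a measure $\sum_jp_j\delta_{V_j}$ with distinct atoms, write $X_i=V_{\ell_i}$. Given $p$ and $(V_j)$, the *labels* $\ell_i$ are i.i.d. with law $p$. Let $T_j$ be the first $i$ with $\ell_i=j$, so that $D(n)=\sum_j1\{T_j\le n\}$.

LEMMA 3.3. *Let $A$ be a finite set of labels and $I$ a block with $|I\setminus A|\ge r+|A|+2$. Let $\mathcal E$ be an event that prescribes the values of $D(n_1),\dots,D(n_r)$, and the values of $T_j$ and $D(T_j)$ for each $j\in A$. Then $Q(\mathcal E\mid p)$ is $I$-simple.*

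PROOF. Let $\mathscr T$ consist of $0,n_1,\dots,n_r$ and the prescribed values of $T_j$, $j\in A$. It has at most $r+|A|+1$ elements.

For $i\in I\setminus A$, the event $\mathcal E$ depends on $T_i$ only through the interval containing it, among the intervals into which $\mathscr T$ cuts $(0,\infty)$. The indicator of each such interval is a linear combination of the indicators $1\{T_i>s\}$, $s\in\mathscr T$. Hence $1_{\mathcal E}$ is a finite sum of terms
$$Z\prod_{i\in I\setminus A}1\{T_i>s_i\},\qquad s_i\in\mathscr T,$$
where $Z$ is a bounded function of $(T_j)_{j\notin I\setminus A}$.

Since $|I\setminus A|>|\mathscr T|$, each term has $s_i=s_{i'}$ for some $i\ne i'$. That term is a function of the label sequence with $i$ and $i'$ merged into one label. Its conditional expectation therefore depends on $p_i,p_{i'}$ only through $p_i+p_{i'}$. □

PROOF OF THEOREM 3.1. *Construction.* Apply Lemma 3.2 with $m=r+3$, $I=\{2,\dots,m+1\}$ and $\gamma=r^{-3}$. Given $p$, let $V_1=\varphi(p)$ with probability $q(p)$, and otherwise let $V_1$ be an independent uniform variable. Let $V_2,V_3,\dots$ be i.i.d. uniform and independent of $(p,V_1)$. Put $P=\sum_jp_j\delta_{V_j}$. The atoms are a.s. distinct, so (b) holds. By (3.1),
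$$E[F(p)1\{V_1\in B\}]=G(B)\,EF(p)\qquad\text{for $I$-simple }F.\tag{3.4}$$

To prove (a), fix a partition $B_1,\dots,B_r$ and condition on $(V_j)_{j\ge2}$. Two of the atoms indexed by $I$ lie in the same cell. A bounded measurable function of $(P(B_1),\dots,P(B_r))$ therefore has the form $\sum_c1\{V_1\in B_c\}F_c(p)$ with each $F_c$ $I$-simple. By (3.4), its expectation is the same as if $V_1$ were uniform and independent of $p$. Theorem 1.1 now gives (a).

To prove (c), let $K=D(T_1)$, so that $Y_K=V_1$. Apply Lemma 3.3 with $A=\{1\}$, use (3.4), and sum over the values of $T_1$. This shows that $V_1$ is uniform and independent of $(K,D(n_1),\dots,D(n_r))$. The sequence obtained from $(Y_k)$ by deleting $Y_K$ is i.i.d. uniform and independent of $V_1$ and the labels. Hence (c) holds.

*Reductions.* By enlarging $C$, we may assume that $r$ is large in terms of $\theta$. If $\theta\log n\le r/2$, Chebyshev's inequality gives $Q_0\{D(n)\ge r\}=O(1/r)$, and there is nothing to prove. So assume $\theta\log n>r/2$. By (b), the counts $D(\cdot)$ have the same joint law under $Q$ and $Q_0$.

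*Regularity.* For $M\ge1$ and $0<\kappa\le\frac12$,
$$Q\{p_{m+1}<\kappa\}\le Q\{D(M)\le m\}+CM\kappa.\tag{3.5}$$
Indeed, if $D(M)>m$ and $p_{m+1}<\kappa$, one of the first $M$ observations falls on an atom of weight less than $\kappa$. By (1.1), each observation does so with probability at most $C\kappa$.

Taking $\kappa=e^{-r^2}$ and $M=\lceil e^{r^2/2}\rceil$, and using Chebyshev's inequality, gives $Q\{p_{m+1}<e^{-r^2}\}=O(r^{-2})$. By (1.1), the expected number of weights in $[e^{-r^2},\frac12]$ whose logarithms lie within $2\gamma$ of an integer is $O(\gamma r^2)=O(1/r)$. Note that $p_j\le\frac12$ for $j\in I$. Finally, the Poisson intensity is at most $\theta/x$, so $Q\{J_j\le e^{2\gamma}J_{j+1}\}\le2\theta\gamma$ for each $j$. Consequently
$$Q\{p\text{ is regular}\}=1-O(1/r),\qquad Q\{V_1=\varphi(p)\}\ge Eq=1-O(1/r).\tag{3.6}$$

*A test.* Let $\hat p$ be the ranked sequence of relative frequencies in $X_1,\dots,X_n$. Let $\hat V$ be the most frequent value, taking the earliest if there are several. Define $\mathcal A$ as the event that $D(n)>m$ and that $\hat V$ is within $50/r$ of $\varphi(\hat p)$ modulo 1. Under $Q_0$, the value $\hat V$ is uniform and independent of the pattern of ties. Thus
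$$Q_0(\mathcal A)\le100/r.\tag{3.7}$$

Put $\varepsilon=r^{-7}$ and $\kappa=r^{15}/n$, which is at most $\frac12$ for large $r$. Let $f_j$ be the relative frequency of label $j$. By Chebyshev's inequality given $p$, followed by (1.1),
$$Q\{|f_j-p_j|>\varepsilon\max(p_j,\kappa)\text{ for some }j\}\le\frac1{n\varepsilon^2\kappa}\,E\sum_j\min\Bigl(\frac{p_j}\kappa,\frac\kappa{p_j}\Bigr)=O(1/r).\tag{3.8}$$

Suppose that the event in (3.8) does not occur, that $p$ is regular, that $p_{m+1}\ge\kappa$, and that $V_1=\varphi(p)$. Then $|f_j-p_j|\le\varepsilon p_j$ for $j\le m+1$, so $f_1>\dots>f_{m+1}>0$. For $j>m+1$,
$$f_j\le(e^{-2\gamma}+\varepsilon)p_{m+1}<f_{m+1}.$$
Hence $\hat V=V_1$, and $\hat p_j=f_j$ for $j\le m+1$. Regularity also gives $k(\hat p)=k(p)$. The distance from $\varphi(\hat p)$ to $\varphi(p)$ is therefore at most
$$\varepsilon\sum_{j\in I}t_j(p)p_j\le2e\,m^3\varepsilon/\gamma\le50/r,$$
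and $\mathcal A$ occurs.

Now combine (3.6), (3.7) and (3.8) with (3.5), taking $M=\lfloor n/r^{16}\rfloor$. We obtain
$$d_n(P)\ge Q\{p_{m+1}\ge\kappa\}-O(1/r)\ge Q\{D(M)>m\}-O(1/r).\tag{3.9}$$

*Comparison of the counts.* By Theorem 1.3, $W=D(n)-D(M)$ is independent of $D(M)$ and has mean $O(\log r)$. Also, $D(M)$ is a sum of independent indicators with variance at least $r/3$. By the Berry–Esseen theorem, it takes each value with probability $O(r^{-1/2})$. Therefore
$$Q\{D(n)\ge r,\ D(M)\le m\}\le Q\{r-W\le D(M)\le r+3\}\le Cr^{-1/2}(EW+4).$$
The right side is $O(r^{-1/2}\log r)$. With (3.9), this completes the proof. □

COROLLARY 3.4. *Let $r\to\infty$ and $(\theta\log n-r)/r^{1/2}\to x\in[-\infty,\infty]$. Then $\sup_Pd_n(P)\to\Phi(x)$, where $\Phi$ is the standard normal distribution function. The supremum may be taken over all $r$-Dirichlet measures or over all $r$-imitations.*

PROOF. By Theorems 2.1 and 3.1, either supremum equals $Q_0\{D(n)\ge r\}+o(1)$. For finite $x$, apply the central limit theorem to the indicators of Theorem 1.3. For infinite $x$, use monotonicity in $n$. □

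So there are two quite different thresholds. In the worst case, the laws of the samples first differ at $n=r(r+1)/2$. They cannot be told apart reliably until $\log n$ is close to $r/\theta$.

The Poisson process behaves otherwise. Rényi (1967) showed that, for a nonatomic mean measure, Poisson counts on all bounded Borel sets characterize it. The counterexample of Szász (1970) prescribes the counts only on a bounded number of intervals. In contrast, multiply the measure of Theorem 3.1 or Theorem 4.1 by an independent gamma variable of shape $\theta$. The result has independent gamma masses on any $r-1$ disjoint Borel sets. It is not a gamma process, provided $r$ is large in the case of Theorem 3.1.

Björnberg, Mailler, Mörters and Ueltschi (2020) ask whether the law of a single $P(B)$ determines the law of the weights. They treat residual allocation models with independently placed atoms, and find that the answer is yes exactly when $G(B)\ne\frac12$. Lin (2016) shows that the marginal laws of the partial sums need not determine an exchangeable sequence. Our examples match a given process on all partitions of a prescribed size, and they leave the law of the weights unchanged.

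**4. An imitation whose atoms are determined by its weights.** In Theorem 1.1 the atoms are independent of the weights, and this is the source of the i.i.d. property of the distinct observations. The property survives at the opposite extreme.

THEOREM 4.1. *For each $r\ge2$ there are measurable functions $v_1,v_2,\dots$ such that $P=\sum_jp_j\delta_{v_j(p)}$ is an $r$-imitation. In a sample from $P$, every $X_i$ is a.s. a function of the pattern of ties in the infinite sample. The law of $P$ is singular with respect to that of the Dirichlet process.*

PROOF. *Construction.* Enumerate the pairs $(j,d)$ of positive integers as $b=1,2,\dots$. We shall construct a sign $\epsilon_b$ that gives the $d$th binary digit of the $j$th atom.

Choose disjoint blocks $I_{b,l}$, for $b,l\ge1$, with $|I_{b,l}|=r+2b+2$ and with no block containing a neighbor of another. For a fixed block, $Q\{p\text{ is regular}\}\to1$ as $\gamma\to0$. Lemma 3.2 therefore provides functions $\varphi_{b,l}$ and $q_{b,l}$ for the block $I_{b,l}$ with $Eq_{b,l}\ge1-2^{-l}$. In particular, $q_{b,l}\to1$ a.s. as $l\to\infty$.

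Let $w=1$ on $[0,\frac12)$ and $w=-1$ on $[\frac12,1)$. Put $M_{b,0}=0$ and
$$M_{b,l}=M_{b,l-1}+(1-|M_{b,l-1}|)\,q_{b,l}\,w(\varphi_{b,l}).$$
Then $|M_{b,l}|\le1$, and $M_{b,l-1}$ involves only coordinates outside $I_{b,l}$. By (3.1),
$$E[(M_{b,l}-M_{b,l-1})F]=0\qquad\text{for $I_{b,l}$-simple }F.$$
Taking $F$ to be a bounded function of the earlier terms shows that $(M_{b,l})_l$ is a bounded martingale. Its increments have modulus $(1-|M_{b,l-1}|)q_{b,l}$ and tend to zero. Its limit is therefore $\pm1$ a.s.

Let $\epsilon_b=1$ if $\limsup_lM_{b,l}>0$, and $\epsilon_b=-1$ otherwise. This sign involves no coordinate in a block $I_{b',l}$ with $b'\ne b$. By bounded convergence,
$$E[\epsilon_bF]=0\qquad\text{if $F$ is $I_{b,l}$-simple for every }l.\tag{4.1}$$
In particular, $F$ may be any finite product of other signs. So the $\epsilon_b$ are independent fair signs.

Let $V_j=v_j(p)$ have $d$th binary digit $(1+\epsilon_b)/2$, where $b$ is the index of $(j,d)$. The $V_j$ are i.i.d. uniform and hence distinct, so (b) holds.

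*Proof of (c).* Let $\Pi$ be the product of the signs of a finite nonempty set of binary digits of the $Y_k$. It suffices to show that $\Pi$ has integral zero over each event that prescribes $D(n_1),\dots,D(n_r)$.

Split such an event according to the label and the time of first appearance of each $Y_k$ involved in $\Pi$. This gives countably many events $\mathcal E$ of the kind in Lemma 3.3, with $A$ the set of these labels. On $\mathcal E$ we have $\Pi=\prod_{b'\in S}\epsilon_{b'}$ for a fixed set $S$ with $|S|\ge|A|$.

Let $b=\max S$. Then $b\ge|A|$, so $|I_{b,l}\setminus A|\ge r+|A|+2$ for every $l$. By Lemma 3.3, the function
$$F=Q(\mathcal E\mid p)\prod_{b'\in S\setminus\{b\}}\epsilon_{b'}$$
is $I_{b,l}$-simple for every $l$. Now (4.1) gives $E[\Pi1_{\mathcal E}]=E[\epsilon_bF]=0$, as required.

*Proof of (a).* We replace one digit at a time, as in Lindeberg's method. Let $\eta_1,\eta_2,\dots$ be independent fair signs, independent of $p$. Let $P^{(b)}$ have weights $p$ and atoms $V_j^{(b)}$ built from the signs
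$$\epsilon_1,\dots,\epsilon_b,\eta_{b+1},\eta_{b+2},\dots.$$
By Theorem 1.1, $P^{(0)}$ is a Dirichlet process.

Fix a partition $B_1,\dots,B_r$ and a bounded continuous function $f$ of the $r$ cell masses. Condition on $(\eta_{b'})_{b'>b}$. Let $F_\pm(p)$ be the value of $f$ when the signs used are $\epsilon_1,\dots,\epsilon_{b-1},\pm1,\eta_{b+1},\dots$. The conditional expectations of $f$ for $P^{(b)}$ and $P^{(b-1)}$ differ by
$$\tfrac12E[\epsilon_b(F_+-F_-)].$$
Split $F_\pm$ according to the values of $\epsilon_1,\dots,\epsilon_{b-1}$, which involve no coordinate in $I_{b,l}$. In each of the finitely many terms the atoms are fixed, and two of those indexed by $I_{b,l}$ share a cell. Thus $F_\pm$ is $I_{b,l}$-simple for every $l$, and the difference vanishes by (4.1). Every $P^{(b)}$ is therefore $r$-Dirichlet.

As $b\to\infty$ we have $V_j^{(b)}\to V_j$, and all these variables are uniform. Approximating $1_B$ in $L^1$ by continuous functions gives $E|1_B(V_j^{(b)})-1_B(V_j)|\to0$ for each Borel set $B$. Since $E\sum_{j>k}p_j\to0$ as $k\to\infty$, it follows that $E|P^{(b)}(B)-P(B)|\to0$. This proves (a).

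*The remaining assertions.* The pattern of ties determines the limiting frequencies of its classes, which are a.s. distinct. It therefore determines $p$ and every label $\ell_i$, and hence $X_i=v_{\ell_i}(p)$. Under $Q_0$ the location of the largest atom is uniform and independent of $p$. It equals $v_1(p)$ with probability zero, which proves singularity. □

Nacu (2006) proved that independence of the new-value indicators characterizes the pattern of ties of the Dirichlet process among exchangeable partitions, degenerate cases aside. So the first part of Theorem 1.3 has a converse at the level of ties. Theorem 4.1 shows that adding the i.i.d. property of the distinct values, given any bounded number of counts, does not extend this converse to the random measure.

The restriction to a bounded number of counts cannot be removed. In proving their Theorem 2.5, Korwar and Hollander condition on all the counts $D(1),\dots,D(n)$ at once, and that stronger property does characterize the process. The following is a version of Nacu's uniqueness theorem with the values included.

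PROPOSITION 4.2. *Suppose that $P$ satisfies (b), and that $Y_1,Y_2,\dots$ are i.i.d. with law $G$ and independent of the whole sequence $(D(n))_{n\ge1}$. Then $P$ is a Dirichlet process with parameter $\alpha$.*

PROOF. Put $S_k=P\{Y_1,\dots,Y_k\}$ and $S_0=0$. Given $P$ and $(Y_k)$, the numbers of repeated observations between successive new values are independent, and the $k$th of them equals $a$ with probability $S_k^a(1-S_k)$. These numbers are functions of $(D(n))$. By the hypotheses and Theorem 1.3,
$$E\Bigl[g(Y_1,\dots,Y_K)\prod_{k\le K}S_k^{a_k}(1-S_k)\Bigr]$$
has the same value as under $Q_0$, for all bounded measurable $g$ and all integers $a_k\ge0$. A finite signed measure on $[0,1]^K$ is determined by its moments, and $S_k<1$ a.s. Hence $(Y_k,S_k)_{k\ge1}$ has the same law as under $Q_0$. Since $P=\sum_k(S_k-S_{k-1})\delta_{Y_k}$, the result follows. □

## REFERENCES

[1] BJÖRNBERG, J. E., MAILLER, C., MÖRTERS, P. and UELTSCHI, D. (2020). Characterising random partitions by random colouring. *Electron. Commun. Probab.* **25** no. 4, 1–12.

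[2] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[3] KINGMAN, J. F. C. (1975). Random discrete distributions. *J. Roy. Statist. Soc. Ser. B* **37** 1–22.

[4] KORWAR, R. M. and HOLLANDER, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1** 705–711.

[5] LIN, J. (2016). A negative answer to a problem of Aldous on determination of exchangeable sequences. *Electron. J. Probab.* **21** no. 30, 1–26.

[6] LOVÁSZ, L. (1994). Stable sets and polynomials. *Discrete Math.* **124** 137–153.

[7] NACU, Ş. (2006). Increments of random partitions. *Combin. Probab. Comput.* **15** 589–595.

[8] RÉNYI, A. (1967). Remarks on the Poisson process. *Studia Sci. Math. Hungar.* **2** 119–123.

[9] SETHURAMAN, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4** 639–650.

[10] SZÁSZ, D. (1970). Once more on the Poisson process. *Studia Sci. Math. Hungar.* **5** 441–444.
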